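# Approximate Hessians and the Optimal Error Floor of Linearly Convergent Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods work from function values, and computed values are rarely exact. Kim, Lee, Lee and Kim proved linear convergence of a subspace Hessian method for strongly convex objectives with Lipschitz gradient and Hessian, assuming exact values. We study the same class when the values carry an arbitrary fixed error of size $\delta$. We prove linear convergence down to an explicit error floor. For all budgets above an explicit polynomial threshold, this floor is optimal up to absolute constants, jointly in the dimension, the budget, $\delta$ and the three regularity constants. It has two intermediate regimes, with exponents $5/11$ and $3/13$, in which approximate Hessians improve earlier guarantees by a power of the dimension. The floor can also be reached without knowing $\delta$. For such methods we determine a sharp trade-off: the best floor that holds uniformly in $\delta$ is governed by the number of queries spent per halving of the error.

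## 1. Introduction

Many objectives in learning and simulation can be evaluated but not differentiated. Zeroth-order (ZO) methods recover derivatives from differences of nearby values. These differences amplify rounding and solver errors, and repeating a query does not remove an error that is a fixed function of the query point.

Kim et al. [1] introduced ZO-SAH, which fits quadratic models on random coordinate planes. Their Proposition 1 concerns a $\mu$-strongly convex $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $M$-Lipschitz Hessian. It states that

$$
\mathbb E[f(x^k)-f(x^*)]\le \tfrac L2(1-\nu)^k\|x^0-x^*\|^2 .
$$

Here $\nu$ scales as $m/d^2$ for iterations that use at least $m$ queries. The analysis needs exact values and a difference step that shrinks with the unknown gradient norm. It also assumes conditions on the line search and the regression design.

In this paper, we determine how far such linear convergence can continue when values have error $\delta\ge0$. We prove bounds of the form

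$$
\mathbb E[f(\hat x)-f(x^*)]\le C\big(2^{-J}L\Delta_0^2+\text{floor}(\delta)\big),
$$

where $\Delta_0$ bounds the initial distance and the number of queries is linear in $J$. No condition is imposed on the iterates. We identify the optimal floor, attain it without knowledge of $\delta$, and prove matching lower bounds for all randomized methods. The algorithm differs from ZO-SAH, but it also obtains curvature by fitting quadratics.

## 2. Related work

Write $\kappa=L/\mu$ and $\chi=(M^2\delta)^{1/3}/\mu$, and let $Q$ be the query budget.

**ZO optimization with exact values.** Nesterov and Spokoiny [2] obtained $O(d\sqrt\kappa)$ queries per halving of the error. This already improves the dimension dependence in [1]. We recover this rate and do not claim it as new.

**Bounded evaluation errors.** Belloni et al. [3] reach error $O(d\delta)$ for convex objectives by Gibbs sampling. Singer and Vondrák [4] proved lower bounds for erroneous oracles. Li and Risteski [5] found the threshold for Lipschitz convex objectives up to logarithms, by hiding a linear piece in a random cone.

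For smooth strongly convex objectives, Pasechnyuk-Vilensky et al. [6] attain $O(\sqrt{d\kappa}\,\delta)$. For $\kappa\ge6$ they prove a lower bound of order $\delta\min\{n,\sqrt{n\kappa}\}$, where $n\asymp d/\log Q$. Their hard instances carry no Lipschitz bound on the Hessian.

The closest work is by Loginov et al. [7]. Specialized to our class, their accelerated random-frame method attains $O(d^{2/3}\chi\delta)$ with a tuned difference step. Their converse matches this up to a power of $\log Q$, for sufficiently small target errors. They also treat higher smoothness and adaptive errors, which we do not.

Together, these works give the upper bound

$$
O\big(\delta\min\{d^{2/3}\chi,\ \sqrt{d\kappa},\ d\}\big). \tag{1}
$$

We show that (1) can be too large by a power of $d$, and we determine the correct order with no logarithmic gap.

**Techniques taken from elsewhere.** Our first stage uses the random-frame estimate and its Poincaré analysis as in [7]. Reweighting Gaussian samples to evaluate a smoothed function at nearby points comes from parallel convex optimization [8]. Our balancing potential is the Gaussian variational objective [9]. The selection among noise levels is in the spirit of Lepski [10]. The largest-noise regime follows [3], using a spectral gap from [11] and the comparison argument of [12]. The lower bounds use the hiding principle of [5, 6].

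## 3. Preliminaries

**Notation.** Norms are Euclidean or operator norms, and $\operatorname{gap}(x)=f(x)-f(x^*)$. The letters $c,C$ denote positive absolute constants that may change between lines. Put

$$
\beta=\kappa-1,\qquad \omega(r)=\min\{Mr^3,(L-\mu)r^2\}.
$$

The remainder $R$ of a second-order Taylor expansion of $f$ satisfies $|R(z)|\le\omega(\|z\|)/2$ and $\|\nabla R(z)\|\le\omega(\|z\|)/\|z\|$. Solving for $r$ shows that, for $m\ge1$,

$$
\omega(r)=\sqrt m\,\delta\quad\Longrightarrow\quad \frac{m\delta^2}{\mu r^2}=\delta\min\{m^{2/3}\chi,\sqrt m\,\beta\}. \tag{2}
$$

**The error floor.** For real $n\in[1,d]$, define

$$
\boxed{\ \mathcal E_n(\delta)=\delta\min\Big\{n^{2/3}\chi,\ \ n^{2/3}\chi^{5/11},\ \ n^{10/13}\chi^{3/13},\ \ n,\ \ \sqrt n\,\beta,\ \ \sqrt{n\beta}\Big\}.\ } \tag{3}
$$

The smallest of the first four terms depends on $\chi$ as follows.

| Range of $\chi$ | $[0,1]$ | $[1,n^{11/24}]$ | $[n^{11/24},n]$ | $[n,\infty)$ |
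|---|---|---|---|---|
| Smallest term | $n^{2/3}\chi$ | $n^{2/3}\chi^{5/11}$ | $n^{10/13}\chi^{3/13}$ | $n$ |

We also use the cruder floor $\mathcal E'(\delta)=\delta\min\{d^{2/3}\chi,\sqrt d\,\beta\}$. Doubling $\delta$ multiplies either floor by a factor in $[2,4]$. Since $\min\{\chi,\beta\}\le\kappa\min\{\chi,\beta,1\}$,

$$
\delta\min\{\chi,\beta,1\}\le\mathcal E_n(\delta)\le\mathcal E'(\delta)\le d\kappa\,\mathcal E_n(\delta). \tag{4}
$$

## 4. Smoothing with approximate Hessians

The method makes decreasing guesses of the noise level and produces a candidate for each guess. It then compares the candidates in reverse order.

### 4.1. Multilevel approach

Let $j_0=-\lceil\log_2(d\kappa^2)\rceil$. For integers $j_0\le j\le J$, define $\delta_j$ by $\mathcal E'(\delta_j)=2^{-j}L\Delta_0^2$. Call level $j$ *valid* if $\delta\le\delta_j$. The oracle is denoted by $\tilde f$.

**Descent.** With $\vartheta=\kappa^{-1/2}$, one step maps $(x,z)$ to $(x^+,z^+)$ by

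$$
y=\frac{x+\vartheta z}{1+\vartheta},\qquad z^+=(1-\vartheta)z+\vartheta y-\frac\vartheta\mu\tilde g,\qquad x^+=(1-\vartheta)x+\vartheta z^+ . \tag{5}
$$

At level $j$, we draw a uniformly random orthonormal basis $(u_i)$, solve $\omega(h)=\sqrt d\,\delta_j$, and use

$$
\tilde g=\sum_{i=1}^d\frac{\tilde f(y+hu_i)-\tilde f(y-hu_i)}{2h}\,u_i .
$$

**Comparison.** Write two distinct points as $y=\bar x+\rho u$ and $x=\bar x-\rho u$, with $\|u\|=1$ and $\rho>0$. At level $j$, let $\omega(h_0)=\delta_j$ and $h=\max\{\rho,h_0\}$. We say that $x$ *beats* $y$ if

$$
\tilde f(\bar x+hu)-\tilde f(\bar x-hu)>4\delta_j. \tag{6}
$$

### 4.2. Estimating the smoothed gradient and Hessian

For invertible $A$ and $Z\sim\mathcal N(0,I)$, put

$$
f_A(x)=\mathbb Ef(x+AZ),\qquad g_A=\nabla f_A(x),\qquad H_A=\nabla^2f_A(x).
$$

The function $f_A$ has the same regularity bounds as $f$. We estimate $g_A$ and $H_A$ by fitting a quadratic to estimated values of $f_A$.

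The routine Refine, specified in Appendix A.2, improves a candidate from the crude floor to (3). In the two intermediate regimes, it adjusts $A$ until $(AA^\top)^{-1}$ is comparable to a multiple of a regularized $H_A$. It then combines gradients at two smoothing scales.

> **Algorithm 1.** *Input:* $x^0$, an integer $J\ge1$, $n\in[1,d]$, and a set $\mathcal S$ of levels.
>
> 1. Set $x=z=x^0$, and $x_j=x^0$ for $j\le0$.
> 2. For $j=1,\dots,J$, take $\lceil4\sqrt\kappa\rceil$ steps (5) at level $j$ and store $x_j=x$.
> 3. For $j\in\mathcal S$, replace $x_j$ by Refine$(x_j,\delta_j,n)$.
> 4. Set $y=x_J$. For $j=J-1,\dots,j_0$, replace $y$ by $x_j$ if $x_j$ beats $y$ at level $j$.
> 5. Return $\hat x=y$ if $\|y-x^0\|\le2\sqrt\kappa\Delta_0$, and $\hat x=x^0$ otherwise.

**Discussion.** We measure query complexity only. The quadratic fit uses a net of exponential size, so no polynomial running time is claimed for Refine. Its query count is a polynomial of high degree, which we have not optimized.

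### 4.3. Convergence analysis

**Assumption 1 (Objective).** The function $f$ is twice continuously differentiable on $\mathbb R^d$. It satisfies $\mu I\preceq\nabla^2f\preceq LI$, its Hessian is $M$-Lipschitz, and $\|x^0-x^*\|\le\Delta_0$. The bounds $0<\mu<L$ and $M,\Delta_0>0$ are known.

**Assumption 2 (Evaluations).** A query at $x$ returns $\tilde f(x)$, where $\tilde f$ is a fixed Borel function with $\sup|\tilde f-f|\le\delta$.

Methods may be adaptive and randomized, and query counts hold on every run.

**Proposition 1 (Linear convergence to the floor).** *Let $J\ge1$, $n\in[1,d]$ and $P_n=(d\kappa)^{11}e^{3d/n}$. For suitable choices of $\mathcal S$, Algorithm 1 has the following guarantees for every $\delta\ge0$.*

*(a) Without knowledge of $\delta$, it uses at most $Cd\sqrt\kappa\,J$ queries and satisfies*

$$
\mathbb E\operatorname{gap}(\hat x)\le C\big(2^{-J}L\Delta_0^2+\mathcal E'(\delta)\big).
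$$

*(b) Without knowledge of $\delta$, it uses at most $CP_nJ$ queries and satisfies*

$$
\mathbb E\operatorname{gap}(\hat x)\le C\big(2^{-J}L\Delta_0^2+\mathcal E_n(\delta)\big). \tag{7}
$$

*(c) If $\delta$ is known, it satisfies (7) with at most $C(d\sqrt\kappa\,J+P_n)$ queries.*

For $Q\ge3$, write $n(Q)=\max\{1,d/\ln Q\}$.

**Proposition 2 (Optimality).**

*(a) Let $Q\ge3$, $\delta>0$ and $\mu\Delta_0^2\ge\mathcal E_{n(Q)}(\delta)$. For every method with at most $Q$ queries, even one that knows $\delta$, some instance has*

$$
\mathbb E\operatorname{gap}(\hat x)\ge c\,\mathcal E_{n(Q)}(\delta).
$$

*(b) Let $P\ge\max\{d,3\}$, and let $J$ be sufficiently large in terms of $d,\mu,L,M,\Delta_0$. For every method that is not told $\delta$ and makes at most $PJ$ queries, there are a level $\delta$ and an instance at that level with*

$$
\mathcal E_{n(P)}(\delta)\ge2^{-J/2}L\Delta_0^2\qquad\text{and}\qquad\mathbb E\operatorname{gap}(\hat x)\ge c\,\mathcal E_{n(P)}(\delta).
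$$

To compare the propositions, note that $n=\max\{1,6d/\ln Q\}$ gives $e^{3d/n}\le\sqrt Q$ and $\mathcal E_n\le6\mathcal E_{n(Q)}$. There are two consequences.

- **Minimax error.** Write $\mathcal E=\mathcal E_{n(Q)}(\delta)$. If $\mu\Delta_0^2\ge\mathcal E>0$ and $Q\ge C(d\kappa)^{22}+Cd\sqrt\kappa\log(L\Delta_0^2/\mathcal E)$, the minimax expected error is $\Theta(\mathcal E)$.
- **Rate against floor.** For $P\ge C(d\kappa)^{22}$, a method that does not know $\delta$ can spend $P$ queries per halving and guarantee the floor $C\mathcal E_{n(P)}(\delta)$ for all $\delta$ and $J$. A sufficiently small absolute multiple of this floor is impossible, because $2^{-J}$ is eventually negligible against $2^{-J/2}$.

**Sketch of proof.** Steps (5) reach $\mathcal E'$ at each valid level. Comparisons at valid levels never increase $f$, so they repair any damage done at invalid levels.

For the refinement, narrow smoothing has small bias but amplifies evaluation errors. After $A$ is balanced, the gradient error in a direction grows only like the square root of the curvature in that direction. The Lipschitz Hessian forces the gradient at the wider scale to point toward $x^*$ by an amount linear in the same curvature. This gain absorbs the error.

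For the lower bound, we hide a sloping segment inside a convex function that looks almost radial away from a random cone. Appendix A contains the complete proofs. $\square$

## 5. Illustrative example

Let $d$ be large, $\kappa=d+1$ and $\chi=d^{1/3}$. All three terms of (1) then have order $d\delta$. Take $\mu\Delta_0^2=d\delta$ and a budget $Q=d^K$, with $K$ a sufficiently large constant. Propositions 1 and 2 show that the minimax error is

$$
\Theta\big(d^{9/11}(\log d)^{-2/3}\,\delta\big).
$$

By Proposition 1(b), this error is attainable without knowing $\delta$.

## 6. Conclusion

For the function class of [1], linear convergence survives bounded evaluation errors down to the floor (3), and this floor is optimal up to absolute constants. When the noise level is unknown, the number of queries per halving takes the place of the total budget. It remains open whether the floor can be reached in polynomial time, or with a number of queries nearly linear in $d$ in all regimes.

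# Appendix

Section A.1 bounds the derivative estimates, and Section A.2 constructs Refine. Sections A.3 and A.4 prove the two propositions.

## A. Convergence analysis

### A.1. Accuracy of the derivative estimates

Throughout A.1 and A.2, $\delta>0$ is a valid noise bound, $s=\sqrt{d/n}\ge1$, and $\mathcal E=\mathcal E_n(\delta)$.

**Lemma 1 (Quadratic fit).** *Suppose $\omega(s\|A\|)\le\delta$, and let $0<\eta<1$. With $Cd^5e^{3s^2}\log(2/\eta)$ queries, one can find $\hat g_A$ and a symmetric $\hat H_A$ such that, with probability at least $1-\eta$,*

$$
\|A^\top(\hat g_A-g_A)\|\le\frac{7\delta}s,\qquad \|A^\top(\hat H_A-H_A)A\|\le\frac{40\delta}{s^2}.
$$

*Proof.* Put $\tilde h(z)=\tilde f(x+Az)$. Let $p_0$ be the second-order Taylor polynomial of $f(x+Az)$ at $z=0$. Since $\omega(\|A\|)\le\delta$, we have $|\tilde h-p_0|(z)\le C\delta(1+\|z\|)^3$.

Let $p$ be the quadratic interpolating $\tilde h$ at $0$, $\pm e_i$ and $e_i+e_j$ for $i<j$. Each coefficient of $p-p_0$ is a bounded combination of at most four nodal values of $\tilde h-p_0$, so it is $O(\delta)$. Hence $(\tilde h-p)(Z)$ has $L^4$ norm at most $Cd^2\delta$.

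For $\|v\|\le s$, define

$$
Y_v=(\tilde h-p)(Z)\,e^{\langle v,Z\rangle-\|v\|^2/2}+\mathbb E\,p(Z+v).
$$

The last term is known. We have $\mathbb EY_v=\mathbb E\tilde h(Z+v)$, which is within $\delta$ of $f_A(x+Av)$. The exponential factor has fourth moment at most $e^{6s^2}$. Cauchy–Schwarz therefore gives $\operatorname{Var}Y_v\le Cd^4\delta^2e^{3s^2}$. One query supplies a sample of $Y_v$ for every $v$.

Let $\mathcal U$ be a $1/4$-net of the unit sphere with at most $9^d$ points, and put $\mathcal V=\{0\}\cup\pm s\,\mathcal U$. Take the median of $C(d+\log(1/\eta))$ independent means, each of $Cd^4e^{3s^2}$ samples. Chebyshev's inequality, Hoeffding's inequality and a union bound show that, with probability at least $1-\eta$, this estimates $f_A(x+Av)$ within $2\delta$ for all $v\in\mathcal V$.

The second-order Taylor polynomial $q_0$ of $v\mapsto f_A(x+Av)$ has error at most $\delta/2$ on $\mathcal V$. Let $\hat q$ be a quadratic with least maximum deviation from the estimates. Then $|\hat q-q_0|\le5\delta$ on $\mathcal V$.

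Write $\hat q-q_0=a+\langle b,v\rangle+\frac12v^\top Ev$. First and second central differences give $|\langle b,u\rangle|\le5\delta/s$ and $|u^\top Eu|\le20\delta/s^2$ for $u\in\mathcal U$. Passing from the net to the sphere costs factors $4/3$ and $2$, respectively. Define $A^\top\hat g_A=\nabla\hat q(0)$ and $A^\top\hat H_AA=\nabla^2\hat q$. $\square$

**Smoothing bias.** Gaussian integration by parts gives $\mathbb E[A^\top\nabla f(x+AZ)Z^\top]=A^\top H_AA$. Thus

$$
b(A):=\mathbb E\langle\nabla f(x+AZ),AZ\rangle=\operatorname{tr}(A^\top H_AA).
$$

Apply strong convexity between $x+AZ$ and $x^*$, take expectations, and use Jensen's inequality. This yields

$$
\langle g_A,x-x^*\rangle\ge\operatorname{gap}(x)+\tfrac\mu2\|x-x^*\|^2-b(A). \tag{8}
$$

**Normalization of the intermediate regimes.** Suppose the second or third term attains the minimum in (3). Then $1\le\chi\le n$. Define $T,\alpha,\gamma$ as follows.

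| Range | $T$ | $\alpha$ | $\gamma$ |
|---|---|---|---|
| $1\le\chi\le n^{11/24}$ | $\chi^{6/11}\in[1,n^{1/4}]$ | $n^{-1/3}T^{5/6}$ | $(T/n)^{1/6}$ |
| $n^{11/24}\le\chi\le n$ | $\chi^{6/13}n^{1/26}\in[n^{1/4},n^{1/2}]$ | $n^{-1/4}T^{1/2}$ | $n^{-1/4}T^{1/2}$ |

Rescaling arguments and values preserves $\chi$ and $\kappa$, and lets us prescribe $\delta$ and $M$. Choose $\delta=1/n$ and $M=T$. Substitution in either row gives

$$
\mathcal E=\alpha,\qquad \mu=\frac\alpha{T^2},\qquad \alpha\gamma=\frac T{\sqrt n},\qquad \alpha=\min\{\gamma,\gamma^2\sqrt T\},\qquad \gamma\le1. \tag{9}
$$

In particular, $\mu\le1$ and $L\le\kappa$.

**Lemma 2 (Balancing).** *In these units, suppose $T\le640^{-3/2}\sqrt n$, and put $\tau=320/d$. At any $x$, at most $Cd\kappa^2$ calls to Lemma 1, if all succeed, produce $A$ with*

$$
\tfrac\tau2I\preceq A^\top(H_A+I)A\preceq\tfrac{3\tau}2I. \tag{10}
$$

*Proof.* If $\|A\|^2\le2\tau$, then $\omega(s\|A\|)\le T(640/n)^{3/2}\le\delta$. Lemma 1 then estimates

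$$
S(A)=A^\top(H_A+I)A-\tau I
$$

within $40\delta/s^2=\tau/8$. Start from $A=\sqrt\tau I$ and repeat the following.

- If $\|A\|^2>2\tau$, let $u$ be a top right singular vector of $A$. Then $u^\top S(A)u\ge\tau$.
- Otherwise, compute the estimate $\hat S$. If $\|\hat S\|\le\tau/4$, stop, since (10) holds. If not, let $u$ be a unit eigenvector of $\hat S$ whose eigenvalue has largest modulus.

Unless we stop, $|u^\top S(A)u|\ge\tau/8$ and its sign is known. Replace $A$ by $A(I+tuu^\top)$, where $|t|=1/(160\kappa)$ and $t$ has the opposite sign. The norm can grow only when $\|A\|^2\le2\tau$, so $\|A\|^2\le8\tau$ throughout.

Consider the potential

$$
\Phi(A)=f_A(x)-f(x)+\tfrac12\|A\|_F^2-\tau\log|\det A|.
$$

The function $t\mapsto\Phi(A(I+tuu^\top))$ has derivative $u^\top S(A)u$ at zero. For $|t|\le1/2$, its second derivative is at most $(L+1)\|Au\|^2+4\tau\le20\kappa\tau$. Each update therefore lowers $\Phi$ by at least $\tau/(2560\kappa)$.

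The initial matrix minimizes the sum of the last two terms of $\Phi$. The difference $f_A(x)-f(x)$ is always nonnegative and is initially at most $\kappa d\tau/2$. Hence there are at most $1280d\kappa^2$ updates. $\square$

### A.2. The refinement step

**Lemma 3 (Refine).** *Suppose $\|x'-x^*\|\le\Delta:=12d\sqrt{\kappa\mathcal E/\mu}$. From $x'$, using at most $Cd^{10}\kappa^6\log(2d\kappa)e^{3s^2}$ queries, one can find a point with expected gap at most $C\mathcal E$.*

*Proof.* Let $\mathcal B$ be the ball of radius $\Delta$ about $x'$, and note that $L\Delta^2=144(d\kappa)^2\mathcal E$. In Cases 1–3 we construct, at any $x\in\mathcal B$, a vector $\hat g$ with

$$
\langle\hat g,x-x^*\rangle\ge\operatorname{gap}(x)-C\mathcal E,\qquad\|\hat g\|\le CL\Delta. \tag{11}
$$

For now, assume that all fits succeed. We will use the bound $\|g_A\|\le L(2\Delta+\|A\|_F)$.

*Case 1: the minimum in (3) is $n^{2/3}\chi$ or $\sqrt n\,\beta$.* Let $\omega(r)=\sqrt n\,\delta$ and $A=(r/\sqrt d)I$. Then $\omega(s\|A\|)\le\omega(r)/n\le\delta$, and

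$$
\|g_A-\nabla f(x)\|=\|\mathbb E\nabla R(AZ)\|\le\omega(r)/r .
$$

By Lemma 1 and (2), $\|\hat g_A-\nabla f(x)\|\le8\sqrt n\,\delta/r=8\sqrt{\mu\mathcal E}$. Strong convexity and Young's inequality give (11) for $\hat g=\hat g_A$.

*Case 2: the minimum is $\sqrt{n\beta}$.* Then $1\le\beta\le n$. Let $(L-\mu)r^2=\mathcal E$ and $A=(r/\sqrt d)I$. We have $\omega(s\|A\|)\le\mathcal E/n\le\delta$ and $b(A)\le Lr^2\le2\mathcal E$. Moreover, $\|\hat g_A-g_A\|\le7\sqrt n\,\delta/r=7\sqrt{\mu\mathcal E}$ and $r\le\Delta$. So (8) and Young's inequality give (11) for $\hat g=\hat g_A$.

*Case 3: the minimum is the second or third term, and $T\le640^{-3/2}\sqrt n$.* Use the units (9), take $A$ from Lemma 2, and set

$$
\hat g=\hat g_{\gamma A}+\alpha\,\hat g_A .
$$

Lemma 1 applies to both matrices, since $\|A\|^2\le3\tau/2$. Taking traces in (10) gives $b(A)+\|A\|_F^2\le480$. We need three estimates.

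(i) *Bias at the narrow scale.* The function $q(t)=\mathbb Ef(x+tAZ)$ is convex, with $q'(0)=0$, $q'(1)\le480$ and $b(\gamma A)=\gamma q'(\gamma)$. Thus $b(\gamma A)\le480\gamma$.

Next, $q''\ge0$ has Lipschitz constant $T\,\mathbb E\|AZ\|^3\le CT$. Its average on any subinterval of $[0,1]$ of length $T^{-1/2}$ is at most $480\sqrt T$. Hence $q''\le C\sqrt T$ on $[0,1]$, and $b(\gamma A)\le C\gamma^2\sqrt T$. By (9), the two bounds give $b(\gamma A)\le C\alpha$.

(ii) *Estimation error.* For a unit vector $w$, put $h=(1+w^\top H_Aw)^{1/2}$. By (10), $\|A^{-1}w\|\le h\sqrt{2/\tau}$. Lemma 1 bounds the errors of $\hat g_A$ and $\hat g_{\gamma A}$ along $w$ by $h/\sqrt n$ and $h/(\gamma\sqrt n)$, respectively. Using (9) and $T\le\sqrt n$,

$$
|\langle\hat g-g_{\gamma A}-\alpha g_A,w\rangle|\le2\alpha h/T .
$$

Since $h\le\sqrt{2\kappa}$, $\alpha/T=\mu T$ and $1\le T=\sqrt{\mathcal E/\mu}\le\Delta$, this proves the norm bound in (11).

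(iii) *Gain at the wide scale.* We may assume $D=\|x^*-x\|>0$. Take

$$
w=(x^*-x)/D,\qquad t=\min\{1/T,D/2\},\qquad \psi(\rho)=f_A(x+\rho w).
$$

For $0\le\rho\le t$, the Hessian of $f_A$ at $x+\rho w$ is within $Tt\le1$ of $H_A$. So $\psi''\ge h^2-2$ on $[0,t]$, and the bias at $x+tw$ is at most $480$.

Applying (8) at $x+tw$ gives $(D-t)\psi'(t)\le480$, hence $D\psi'(t)\le960$. Therefore

$$
\langle g_A,x-x^*\rangle=-D\psi'(0)\ge Dt(h^2-2)-960 .
$$

Now put $u=D/T$, so that $\mu D^2=\alpha u^2$. Combining (i)–(iii) with (8) for $\gamma A$,

$$
\langle\hat g,x-x^*\rangle-\operatorname{gap}(x)\ge\alpha\big(\tfrac12u^2+Dt\,h^2-2uh-2Dt-C\big).
$$

We have $Dt\le u$ and

$$
Dt\,h^2-2uh\ge-\frac{u^2}{Dt}=-\max\{u,2/T^2\}\ge-u-2 .
$$

The lower bound is thus at least $\alpha(u^2/2-3u-C)\ge-C\alpha$. This proves (11).

*Completion of Cases 1–3.* Let $k=\lceil(d\kappa)^4\rceil$. Starting at $x'$, take $k$ steps $x\leftarrow\Pi_{\mathcal B}(x-\hat g/(L\sqrt k))$. Return the average of the $k$ points at which $\hat g$ was computed. Telescoping $\|x-x^*\|^2$ and using (11) and convexity bounds its gap by

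$$
C\mathcal E+CL\Delta^2/\sqrt k\le C\mathcal E .
$$

There are at most $Cd^5\kappa^6$ fits. Choose $\eta$ so that their total failure probability is at most $(d\kappa)^{-2}$. On failure the output still lies in $\mathcal B$, so its gap is at most $2L\Delta^2$. This proves the expectation bound and the query bound.

*Case 4: all remaining parameters.* Either $\mathcal E=n\delta$, or (9) gives $\alpha\ge T/\sqrt n>640^{-3/2}$. In both situations $cn\delta\le\mathcal E\le n\delta$. Put $\tau=n\delta/d=\delta/s^2$, and define the densities $\pi\propto e^{-f/\tau}$ and $\tilde\pi\propto e^{-\tilde f/\tau}$. The supremum of $\tilde\pi/\pi$ is at most $e^{2s^2}$ times its infimum.

Convexity gives $\operatorname{gap}(x^*+2z)\ge2\operatorname{gap}(x^*+z)$. A change of variables then gives $\mathbb E_\pi e^{\operatorname{gap}/(2\tau)}\le2^d$. By Jensen's inequality,

$$
\mathbb E_{\tilde\pi}\operatorname{gap}\le2\tau(2s^2+d\ln2)\le6n\delta .
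$$

We use the following case of [11, Theorem 1]. *If $U$ on $\mathbb R^d$ is $m$-strongly convex and $\ell$-smooth, random-walk Metropolis for $e^{-U}$ with increments $\mathcal N(0,I/(\ell d))$ has spectral gap at least $cm/(\ell d)$.*

Apply this to $U=f/\tau$. With proposal density $q$, the Dirichlet form is

$$
\tfrac12\iint(\phi(x)-\phi(y))^2\,q(x,y)\min\{\pi(x),\pi(y)\}\,dx\,dy .
$$

Replacing $\pi$ by $\tilde\pi$ multiplies this form by at least $\inf\tilde\pi/\pi$. It multiplies variances by at most $\sup\tilde\pi/\pi$. So the lazy Metropolis chain for $\tilde\pi$ has spectral gap at least $ce^{-2s^2}/(d\kappa)$. Each step costs at most one query.

Start the chain from $\mathcal N(x',\tau I/(2L))$. Since $\operatorname{gap}(z)\le L\|z-x'\|^2+L\Delta^2$, the initial density relative to $\tilde\pi$ is at most

$$
(2\kappa)^{d/2}e^{L\Delta^2/\tau+2s^2}\le e^{Cd^3\kappa^2}.
$$

After $Cd^4\kappa^3e^{2s^2}$ steps, the law of the state $X$ is within $(d\kappa)^{-2}$ of $\tilde\pi$ in total variation. Return whichever of $X$ and $x'$ has smaller $\tilde f$. Its gap is at most $2\delta+\min\{\operatorname{gap}(X),L\Delta^2/2\}$, whose expectation is at most $C\mathcal E$. $\square$

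All loops in Refine are stopped at their stated bounds. Its query bound therefore also holds after a failed fit or at an invalid level.

### A.3. Proof of Proposition 1

**Descent at valid levels.** Let $\xi=\tilde g-\nabla f(y)$ at a valid level $j$. Its coordinate along $u_i$ is within $\delta_j/h$ of $o(u_i)/h$, where

$$
o(u)=\tfrac12\big(R(hu)-R(-hu)\big).
$$

On the sphere, $o$ is odd, bounded by $\omega(h)/2$, and $\omega(h)$-Lipschitz. For $d\ge2$, the spherical Poincaré inequality gives $\mathbb E\,o(u_i)^2\le\omega(h)^2/(d-1)$. For $d=1$ the uniform bound suffices. With (2), we obtain

$$
\mathbb E\|\xi\|^2\le9\mu\,\mathcal E'(\delta_j),\qquad \|\xi\|^2\le9d\mu\,\mathcal E'(\delta_j)\ \text{ always}. \tag{12}
$$

Put $V=\operatorname{gap}(x)+\frac\mu2\|z-x^*\|^2$ and $\bar z=(1-\vartheta)z+\vartheta y$. From (5), $x^+-y=\vartheta(z^+-\bar z)$. Smoothness and strong convexity give

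$$
\operatorname{gap}(x^+)\le(1-\vartheta)\operatorname{gap}(x)-\tfrac{\vartheta\mu}2\|y-x^*\|^2+\vartheta\langle\nabla f(y),z^+-x^*\rangle+\tfrac\mu2\|z^+-\bar z\|^2 .
$$

We also have

$$
\vartheta\langle\tilde g,z^+-x^*\rangle=\tfrac\mu2\big(\|\bar z-x^*\|^2-\|z^+-x^*\|^2-\|z^+-\bar z\|^2\big),
$$

and $\|\bar z-x^*\|^2\le(1-\vartheta)\|z-x^*\|^2+\vartheta\|y-x^*\|^2$. Hence

$$
V^+\le(1-\vartheta)V+\vartheta\|\xi\|\,\|z^+-x^*\|\le(1-\vartheta)V+\vartheta\big(V^+/2+\|\xi\|^2/\mu\big).
$$

It follows that $V^+\le(1-\vartheta/2)V+2\vartheta\|\xi\|^2/\mu$.

The contraction factor over one level is at most $1/4$. Initially $V\le L\Delta_0^2=\mathcal E'(\delta_0)$, and every level before a valid level is valid. Induction with (12) shows that, before refinement, each valid level satisfies

$$
\mathbb E\operatorname{gap}(x_j)\le72\,\mathcal E'(\delta_j),\qquad\operatorname{gap}(x_j)\le72d\,\mathcal E'(\delta_j)\ \text{ always}. \tag{13}
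$$

These bounds are immediate for $j\le0$. By (4), the second bound implies the hypothesis of Lemma 3. So a refined valid candidate has expected gap at most $C\mathcal E_n(\delta_j)$.

**Comparison at valid levels.** In the notation of (6), put

$$
\hat D=\frac\rho h\big(\tilde f(\bar x+hu)-\tilde f(\bar x-hu)\big),\qquad\varepsilon=\frac{4\delta_j\rho}h .
$$

We claim that $|\hat D-(f(y)-f(x))|\le\varepsilon$. If $h=\rho$, the error is at most $2\delta_j$. Otherwise, Taylor expansion at $\bar x$ bounds it by $\omega(\rho)+3\delta_j\rho/h_0\le\varepsilon$.

Test (6) reads $\hat D>\varepsilon$, so a replacement decreases $f$. If there is no replacement, then $f(y)-f(x)\le2\varepsilon$.

We have $\varepsilon\le4\delta_j$ and $\varepsilon\le\mu\rho^2/4+16\delta_j^2/(\mu h_0^2)$. Also $\mu\rho^2\le\operatorname{gap}(x)+\operatorname{gap}(y)$. By (2) and (4),

$$
\varepsilon\le\tfrac14\big(\operatorname{gap}(x)+\operatorname{gap}(y)\big)+16\,\mathcal E_n(\delta_j).
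$$

In either outcome, the point retained at level $j$ satisfies

$$
\operatorname{gap}(y)\le3\operatorname{gap}(x_j)+64\,\mathcal E_n(\delta_j). \tag{14}
$$

**The output.** Step 5 never increases $f$, because a rejected point has gap greater than $L\Delta_0^2/2$. It also ensures $\operatorname{gap}(\hat x)\le\frac92\kappa L\Delta_0^2$. If no level is valid, (4) gives $\mathcal E_n(\delta)\ge\kappa L\Delta_0^2$, and all the error bounds follow.

Otherwise, let $j^*$ be the largest valid level. All comparisons made after level $j^*$ are valid, so (14) with $j=j^*$ holds for $\hat x$. If $j^*=J$, both floors at $\delta_{j^*}$ are at most $2^{-J}L\Delta_0^2$. If $j^*<J$, then $\delta_{j^*}\le2\delta_{j^*+1}<2\delta$, so each floor at $\delta_{j^*}$ is at most four times its value at $\delta$.

Choose $\mathcal S=\varnothing$ for (a), all levels for (b), and $\mathcal S=\{j^*\}$ for (c), taking it empty if no level is valid. The error bounds follow from (13), Lemma 3 and (14).

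Descent and comparison use at most $Cd\sqrt\kappa J$ queries. There are $O(J+\log(2d\kappa))$ levels, and $d^{10}\kappa^6\log^2(2d\kappa)\le C(d\kappa)^{11}$. This gives the stated query counts. $\square$

### A.4. Proof of Proposition 2

Take $x^0=0$. For a unit vector $w$, write $t=\langle w,x\rangle$, $y=x-tw$ and $t_+=\max\{t,0\}$. Put $\theta=n^{-1/2}$, and call $\{|t|\le\theta\|x\|\}$ the *belt*. Fix a smooth even $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

**Lemma 4 (Hard functions).** *Let $0<r\le a\le1\le T\le\sqrt n$ and $G=r^2/(aT)$. There are an absolute constant $c_*\in(0,1]$, smooth convex functions $F_w$, and a function $F_0$ independent of $w$, such that:*

1. *$\|\nabla^2F_w\|\le1/a$ and $\|\nabla^3F_w\|\le\max\{T,a^{-2}\}$.*
2. *$F_w(x)\ge-c_*Gt_+$, with equality when $y=0$ and $0\le t\le T$.*
3. *$|F_w-F_0|\le\max\{\theta^2,Gr\theta\}$ on the belt.*

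*Proof.* We prove the upper bounds in 1 and 3 up to an absolute factor. Dividing the functions by that factor then proves the lemma.

*Outer function.* Let $k_0(z)=\sqrt{1+(1-T^{-2})z^2}$. Define $k$ by

$$
k(0)=1,\qquad k'(0)=0,\qquad k''(z)=\zeta(Tz)k_0''(z).
$$

Then $k=k_0$ for $|z|\le2/T$. Moreover,

$$
k\ge1,\qquad|k'|\le3/T,\qquad0\le k''\le1,\qquad|k'''|\le CT,
$$

and $1\ge k-zk'\ge k_0-zk_0'>0$. Put

$$
\sigma=\sqrt{1+\|y\|^2+t^2/T^2},\qquad N=\sigma\,k(t/\sigma).
$$

The perspective $(\sigma,t)\mapsto\sigma k(t/\sigma)$ is convex and increasing in $\sigma$. So $N$ is convex in $x$, and $\sigma\le N\le4\sigma$.

With $z=t/\sigma$, the perspective has gradient $(k-zk',k')$ and Hessian $\sigma^{-1}k''(z)(-z,1)^{\otimes2}$. The Hessian vanishes for $|z|\ge3$. Since $\sigma\ge1$ and its first three derivatives are bounded,

$$
\|\nabla N\|,\ \|\nabla^2N\|\le C,\qquad\|\nabla^3N\|\le CT .
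$$

On the belt, $|t|\le\|x\|/T$, so $\sigma^2\ge(1-T^{-2}+T^{-4})\|x\|^2\ge\frac34\|x\|^2$. Thus $|t|/\sigma\le2/T$, and

$$
N=\sqrt{1+\|x\|^2}\quad\text{on the belt}. \tag{15}
$$

*Inner function.* On $\Omega=\{N<10\}$, define

$$
\varrho=\sqrt{r^2+\|x\|^2},\qquad v=a\Big(1-\frac\varrho{20T}\Big),\qquad B=t\,\zeta\Big(\frac{6\|y\|^2}{\varrho^2}\Big),
$$

$$
K(y,v)=\sqrt{v^2+\|y\|^2}-v,\qquad U=\|y\|^2+K(y,v)-c_0GB .
$$

Here $c_0\le1/10$ is a small absolute constant. On $\Omega$ we have $\|y\|<10$ and $\varrho\le T\sigma<10T$. Hence $v\in[a/2,a]$, $c_0G|B|\le1$ and $-1\le U\le111$. Also $U\ge-c_0Gt_+$, with equality when $y=0$ and $t\ge0$.

For $j=1,2,3$, differentiation gives

$$
\|\nabla^jB\|\le C\varrho^{1-j},\qquad\|\nabla^jv\|\le Ca\varrho^{1-j},\qquad\|\nabla^j_{(y,v)}K\|\le Ca^{1-j}.
$$

In addition,

$$
|\partial_vK|\le C\min\{1,\varrho/a\}^2,\qquad\|\nabla_{(y,v)}\partial_vK\|\le C\varrho/a^2 .
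$$

In the chain rule for $K(y,v(x))$, the terms containing higher derivatives of $v$ therefore satisfy

$$
|\partial_vK|\,\|\nabla^2v\|\le C,\qquad \|\nabla\partial_vK\|\,\|\nabla^2v\|+|\partial_vK|\,\|\nabla^3v\|\le C/a .
$$

Since $G\varrho^{1-j}\le Gr^{1-j}\le a^{1-j}$, we obtain $\|\nabla^jU\|\le Ca^{1-j}$ for $j=1,2,3$.

*Convexity of $U$.* The function $K$ is jointly convex with $\partial_vK\le0$. Hence

$$
\nabla^2[K(y,v(x))]\succeq(-\partial_vK)\frac a{20T}\nabla^2\varrho\succeq0 .
$$

Where $\|y\|^2<\varrho^2/3$, the function $B$ is linear, so $\nabla^2U\succeq0$.

Elsewhere, $\|y\|^2\ge r^2/3$, which gives

$$
-\partial_vK\ge1-\Big(1+\frac{r^2}{3a^2}\Big)^{-1/2}\ge\frac{r^2}{12a^2}.
$$

With $u=x/\|x\|$, we also have $\nabla^2\varrho\succeq(I-uu^\top)/\varrho$ and $|\langle u,w\rangle|\le\sqrt{2/3}$. Since $G/\varrho\le1$,

$$
\nabla^2\big[\|y\|^2+K\big]\succeq\frac G{240\varrho}\big(2I-ww^\top-uu^\top\big)\succeq\frac{(1-\sqrt{2/3})\,G}{240\varrho}\,I .
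$$

For small $c_0$, this dominates $c_0G\|\nabla^2B\|\le Cc_0G/\varrho$. Thus $U$ is convex on $\Omega$.

*Gluing.* Let $\phi$ be the convolution of $|z|/2$ with a fixed smooth even probability density supported in $[-1,1]$. Put $S(p,q)=(p+q)/2+\phi(p-q)$. This function is convex, nondecreasing and $1$-Lipschitz in each argument, and its first three derivatives are bounded. It is at least $\max\{p,q\}$, with equality when $|p-q|\ge1$. Define

$$
F_w=\begin{cases}S\big(U,\,40(N-6)\big),&N<10,\\[2pt] 40(N-6),&N>9.\end{cases}
$$

The two formulas agree on the overlap because $U\le111$. So $F_w$ is smooth and convex, and the chain rule gives property 1.

The inequality in property 2 follows from that for $U$ on $\Omega$, and from $F_w\ge0$ outside $\Omega$. On the stated segment, $N\le4\sqrt2$, so $40(N-6)<-2\le U-1$ and $F_w=U$. This gives the equality.

Define $F_0$ by the same formulas, replacing $N$ by $\sqrt{1+\|x\|^2}$, $y$ by $x$, and $B$ by $0$. By (15), $F_w=F_0$ on the part of the belt outside $\Omega$. On the rest of the belt, $\|x\|<10$ and

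$$
|F_w-F_0|\le t^2+(\|x\|-\|y\|)+c_0G|B|\le110\,\theta^2+c_0G|B| .
$$

If $\theta>1/2$, the last term is at most $1\le4\theta^2$. If $\theta\le1/2$ and $B\ne0$, then $\frac34\|x\|^2\le\|y\|^2\le\varrho^2/2$. This forces $\|x\|\le\sqrt2\,r$, so $|B|\le\sqrt2\,\theta r$. Property 3 follows. $\square$

**Hiding the direction.** Let $\bar Q=Q$ in part (a) and $\bar Q=P$ in part (b). Use $n=\max\{1,d/(16\ln\bar Q)\}$, so that $\mathcal E_n\le\mathcal E_{n(\bar Q)}\le16\,\mathcal E_n$.

Draw $w$ uniformly from the sphere. The spherical cap bound $\Pr(|t|>\theta\|x\|)\le2e^{-d\theta^2/2}$ shows that a fixed point lies outside the belt with probability at most $2\bar Q^{-8}$. When $n=1$, this probability is zero.

Given functions $f_w$ and $f_0$, let the oracle return $f_0(x)$ wherever $|f_w(x)-f_0(x)|\le\delta$, and $f_w(x)$ elsewhere. Call the latter points *exposed*. This oracle satisfies Assumption 2 for $f_w$.

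Run the method against $f_0$. This reference run is independent of $w$, and it agrees with the actual run unless it queries an exposed point. Its output has $t\le0$ with probability at least $1/2$.

Suppose that $f_w\ge0$ on $\{t\le0\}$, and that the reference run meets an exposed point with probability at most $1/10$. In both families below, $\min f_w$ does not depend on $w$. Averaging then yields a direction $w$ with

$$
\mathbb E\operatorname{gap}(\hat x)\ge\tfrac25\,|\min f_w|. \tag{16}
$$

**Part (a).** Put $f_w=F_w+\frac\mu2\|x\|^2$ and $f_0=F_0+\frac\mu2\|x\|^2$. Write $\mathcal E=\mathcal E_n(\delta)$. We will choose units and parameters for which

$$
L-\mu\ge\frac1a,\quad M\ge\max\{T,a^{-2}\},\quad\delta\ge\max\Big\{\frac1n,\frac{Gr}{\sqrt n}\Big\},\quad G\le\mu T,\quad\frac{G^2}\mu=\mathcal E. \tag{17}
$$

Under (17), Lemma 4 shows that $f_w$ has the required regularity and that no point of the belt is exposed. Its minimizer is $(c_*G/\mu)w$, whose norm is at most $\sqrt{\mathcal E/\mu}\le\Delta_0$. Its minimum is $-c_*^2\mathcal E/2$. The probability of meeting an exposed point is at most $2Q^{-7}<1/10$, so (16) proves the claim.

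It remains to arrange (17). Let $\lambda=\mathcal E/\delta$. By (3), $\lambda\le n$ and

$$
\beta\ge\max\{\lambda/\sqrt n,\ \lambda^2/n\}.
$$

As $\chi$ runs from $0$ to $n$, the minimum of the first four terms in (3) increases continuously from $0$ to $n$. Decreasing $M$ only shrinks the class. We may therefore assume that $\chi\le n$ and that this minimum equals $\lambda$.

- *If $\chi\le1$,* then $\lambda=n^{2/3}\chi$. Take $a=T=1$ and $r=\min\{1,\sqrt n/\lambda\}\ge n^{-1/6}$. Choose units with $M=1$ and $\delta=r^3/\sqrt n\ge1/n$. Then $G=r^2$ and $\mu=r\sqrt n/\lambda\ge G$. Moreover, $G^2/\mu=\delta\lambda$ and
$$
L-\mu=\beta\min\{\sqrt n/\lambda,\ n/\lambda^2\}\ge1 .
$$

- *If $1\le\chi\le n$,* use the units and parameters of (9), so that $\lambda=\alpha n$. Take $r=\gamma$ and $a=\max\{\gamma,T^{-1/2}\}=\gamma^2/\alpha$. Then $a^{-2}\le T=M$ and $G=\alpha/T=\mu T$. Also $Gr/\sqrt n=1/n=\delta$ and $G^2/\mu=\alpha$. Finally,
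$$
(L-\mu)a=\frac{\beta\gamma^2}{T^2}\ge\frac{n\alpha^2\gamma^2}{T^2}=1 .
$$

Thus (17) holds in both cases.

**Part (b).** Let $\beta'=\min\{\beta,1\}$ and $\mu'=\mu(1+\beta'/2)$. For $r>0$, define

$$
f_0=\tfrac{\mu'}2\|x\|^2,\qquad f_w=f_0-c_1Mr^2\,t\,\zeta(3\|x\|^2/r^2),\qquad\delta=Mr^3\theta,
$$

where $c_1\le1/2$ is a small absolute constant. The function $f_0$ does not depend on $r$. Since the method is not told $\delta$, the reference run does not depend on $r$ either.

Choose $r_0\le\min\{\Delta_0,\beta'\mu/M\}$ so small that the first term attains the minimum in (3) for all $n\in[1,d]$ and all $\delta\le Mr_0^3$. For $r\le r_0$, we then have $\mathcal E_n(\delta)=M^2r^4/\mu$.

The perturbation $f_w-f_0$ has second derivative at most $Cc_1Mr\le\beta'\mu/2$ and third derivative at most $Cc_1M\le M$. The minimizer of $f_w$ is $(c_1Mr^2/\mu')w$, of norm at most $r/2$. So $f_w$ satisfies Assumption 1. It is nonnegative on $\{t\le0\}$, and $|\min f_w|\ge c\,\mathcal E_n(\delta)$.

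An exposed point must lie outside the belt and in the shell $\theta r<\|x\|<r$. Consider the radii

$$
r_i=r_0(2d)^{-i},\qquad0\le i<J/(20d).
$$

Their shells are disjoint because $\theta\ge d^{-1/2}$. One of them therefore receives at most $20dP\le20P^2$ reference queries in expectation. For that radius, the probability of meeting an exposed point is at most $40P^{-6}<1/10$. Inequality (16) gives $\mathbb E\operatorname{gap}(\hat x)\ge c\,\mathcal E_{n(P)}(\delta)$.

Finally, $2d\le2^d$ implies $r_i^4\ge2^{-J/5}r_0^4$. For sufficiently large $J$,

$$
\mathcal E_{n(P)}(\delta)\ge2^{-J/5}M^2r_0^4/\mu\ge2^{-J/2}L\Delta_0^2 .\qquad\square
$$
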